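# Exact Optimism in Multinomial Logistic Bandit: Computation Cost and the Price of Avoiding It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the optimistic rule for the multinomial logistic bandit, which scores each arm by its largest expected reward over a confidence set. This maximization is non-concave, so efficient algorithms replace it with a closed-form bonus. We ask whether an efficient algorithm can always learn as well as the rule it replaces. Unless NP = RP, none can, even when the arms are listed explicitly, so that both estimation and planning are easy. We construct instances on which exact optimism has regret $\mathcal O(Kd^2\log(ST))$, while every polynomial-time learner has linear regret at arbitrarily large polynomial horizons. We also locate the source of the difficulty. Let $m$ be the number of outcomes whose reward exceeds the expected reward of the best arm. We implement the optimistic rule in time $|I|^{\mathcal O(m)}$, where $|I|$ is the input size. Under the randomized exponential time hypothesis, no learner running in time $f(m)|I|^{o(m)}$ can compete with it, whether or not that learner is optimistic.

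## 1 Introduction

In the multinomial logistic bandit (MLogB) [2], a $d$-dimensional action produces one of $K+1$ outcomes according to a softmax model, and each outcome carries a known reward. The basic exploration principle is optimism: play the arm whose expected reward can be largest under a plausible parameter. For $K=1$ the reward is monotone in a single logit, so the optimistic reward of an arm over a convex confidence set is the value of a convex program [4]. This argument fails for $K\ge2$.

Zhang and Sugiyama [1] therefore give two algorithms. MNL-UCB+ follows the optimistic rule exactly, but comes with no efficient implementation. OFUL-MLogB uses an online estimator and a second-order bonus, runs in polynomial time, and has the same leading regret term $\widetilde{\mathcal O}(dK\sqrt T)$. Later work adopts this bonus for the same reason [6]. These guarantees suggest that nothing is lost by giving up exact optimism.

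However, the guarantees contain an additive term proportional to the non-linearity constant $\kappa$, which is exponential in the parameter norm $S$. They say nothing about the first $\kappa$ rounds. In the binary case, exact optimism is known to avoid this term on favorable instances [4]. It is natural to ask whether an efficient multinomial algorithm can do so whenever exact optimism does.

Table 1: Running time and expected regret on the family $\mathcal H$ of Section 3. The lower bounds hold on infinitely many instances with $T\ge(KdS)^C$, for any fixed $C$. "rETH" denotes the randomized exponential time hypothesis.

| Learner | Total time | Regret on $\mathcal H$ |
|---|---|---|
| Algorithm 1 (Theorems 1 and 2) | $\lvert I\rvert^{\mathcal O(m)}$ | $\mathcal O(Kd^2\log(ST))$ |
| MNL-UCB+ [1] after a random warm-up (Proposition 1) | – | $\mathrm{poly}(K,d,S)\log T$ |
| Any learner, including OFUL-MLogB [1] (Theorem 3) | $\lvert I\rvert^{\mathcal O(1)}$ | $>T/10$, unless NP = RP |
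| Any learner (Theorem 3) | $f(m)\lvert I\rvert^{o(m)}$ | $>T/10$, under rETH |

**Our Results.** The answer is governed by the number $m$ of *premium outcomes*, those that pay more than the best arm does on average.

- For bounded $m$, optimism can be implemented to inverse-polynomial accuracy in polynomial time, for arbitrary $K$ and $d$. To our knowledge, this is the first such implementation beyond the binary case.
- For unbounded $m$, exact optimism can have logarithmic regret where all efficient learners have linear regret. The exponent $\mathcal O(m)$ of our algorithm is optimal up to a constant factor among all learners that avoid this failure.

## 2 Exact Optimism for Multinomial Logistic Bandit

This section introduces the model and the optimistic rule, and then gives an algorithm that implements the rule.

### 2.1 Problem Formulation

In round $t\in[T]$, the learner selects $\mathbf x_t\in\mathcal X\subset\mathbb R^d$. It then observes an outcome $y_t\in\{0,\dots,K\}$, which equals $k$ with probability $p_k(\mathbf x_t;W_*)$, where
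$$p_k(\mathbf x;W)=\frac{\exp(\mathbf w_k^\top\mathbf x)}{\sum_{k'=0}^K\exp(\mathbf w_{k'}^\top\mathbf x)} .$$
Here $\mathbf w_0=0$, and $\mathbf w_1,\dots,\mathbf w_K$ are the rows of $W$. The rewards $\rho_k\ge0$ are known, with $\rho_0=0$ and $\rho_{\max}=\max_k\rho_k>0$. We write
$$r(\mathbf x;W)=\sum_k\rho_kp_k(\mathbf x;W),\qquad r_*=\max_{\mathbf x\in\mathcal X}r(\mathbf x;W_*),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\big(r_*-r(\mathbf x_t;W_*)\big).$$

**Premium Outcomes.** Let $m=|\{k:\rho_k>r_*\}|$. This is at least one and at most the number of nonzero rewards.

### 2.2 Assumptions and Notations

**Assumption 1.** Every arm satisfies $\|\mathbf x\|_2\le1$, and $W_*\in\mathcal W=\{W:\|W\|_{\mathrm F}\le S\}$ for a known integer $S\ge1$.

**Assumption 2.** The learner receives $I=(\mathcal X,\boldsymbol\rho,S,T)$, where $T\ge2$, all numbers are rational, and $\mathcal X$ is an explicit finite list, possibly with repetitions.

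The input size $|I|$ is the bit length of $(\mathcal X,\boldsymbol\rho)$ plus $S+T$. Learners may be randomized. A polynomial-time learner can therefore store all data, refit the maximum likelihood estimator, and examine every arm in every round. Logarithms are natural, and $(z)_+=\max\{z,0\}$.

### 2.3 Optimistic Algorithm for Few Premium Outcomes

**Confidence Set.** Let $\ell_s(W)=-\log p_{y_s}(\mathbf x_s;W)$ and $\mathcal L_t=\sum_{s<t}\ell_s$. We use a likelihood-ratio set, in the style of [4, 5]:
$$\mathcal C_t=\Big\{W\in\mathcal W:\ \mathcal L_t(W)\le\min_{\mathcal W}\mathcal L_t+\gamma\Big\},\qquad\gamma=Kd\log(1+4ST)+\log T+1. \tag{1}$$
By Lemma 1 in Appendix A, it contains $W_*$ for all $t\le T$ with probability at least $1-1/T$. The set is convex, so any difficulty comes from the reward function.

**Optimistic Rule.** We measure accuracy on the log-odds scale $\mathrm{lo}(v)=\log\frac{v}{\rho_{\max}-v}$. Define
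$$\phi(\mathbf x;W)=\mathrm{lo}\big(r(\mathbf x;W)\big),\qquad U_t(\mathbf x)=\max_{W\in\mathcal C_t}\phi(\mathbf x;W).$$
A learner is *$\varepsilon$-optimistic* if $U_t(\mathbf x_t)\ge\max_{\mathbf x}U_t(\mathbf x)-\varepsilon$ in every round. For $\varepsilon=0$ this is the rule of [1, Eq. (5)], applied to the set (1). In general, the chosen arm has optimistic reward within $\varepsilon\rho_{\max}/4$ of the largest one.

**Reduction to Convex Programs.** Fix a threshold $v\in(0,\rho_{\max})$ and let $\mathcal P_v=\{k:\rho_k>v\}$. As in fractional programming [16], $r(\mathbf x;W)\ge v$ holds exactly when
$$\psi_v(\mathbf x;W)=\log\sum_{k\in\mathcal P_v}(\rho_k-v)e^{\mathbf w_k^\top\mathbf x}-\log\sum_{k}(v-\rho_k)_+e^{\mathbf w_k^\top\mathbf x}$$
is nonnegative. Only the first term fails to be concave. By the Gibbs variational formula, $\psi_v$ is the maximum, over distributions $q$ on $\mathcal P_v$, of the concave functions
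$$f_{v,q}(\mathbf x;W)=\sum_{k\in\mathcal P_v}q_k\Big(\mathbf w_k^\top\mathbf x+\log\frac{\rho_k-v}{q_k}\Big)-\log\sum_k(v-\rho_k)_+e^{\mathbf w_k^\top\mathbf x}.$$
It suffices to enumerate $q$ on a grid. Scanning thresholds from the top keeps $\mathcal P_v$ small without knowledge of $m$.

---
**Algorithm 1** Threshold Optimism (round $t$)

**Input:** accuracy $\varepsilon\in(0,1]$. Put $\zeta=\varepsilon/7$ and $A=2S+\log(K+1)$.

1. Form a rational grid in $(0,\rho_{\max})$ whose log-odds run from at most $-A$ to at least $A$ in $\mathcal O(A/\zeta)$ steps of size at most $\zeta$. Add every $\rho_k\in(0,\rho_{\max})$ to it.
2. **For** each grid point $v$, in decreasing order, set $M=\lceil|\mathcal P_v|/\zeta\rceil$ and do step 3.
3. **For** each $\mathbf x\in\mathcal X$ and each distribution $q$ on $\mathcal P_v$ with entries in $\frac1M\mathbb Z$, compute $\max_{W\in\mathcal C_t}f_{v,q}(\mathbf x;W)$ to within $\zeta$. **If** the computed value is at least $-2\zeta$, play $\mathbf x$ and end the round.
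---

**Theorem 1.** *Algorithm 1 is $\varepsilon$-optimistic. In every round with $W_*\in\mathcal C_t$, it runs in time $(25/\varepsilon)^m\,\mathrm{poly}(|I|,1/\varepsilon)$, for a polynomial independent of $m$. In every round, the same bound holds with $m$ replaced by the number of nonzero rewards.*

## 3 The Price of Efficiency

This section shows that the cost in Theorem 1 cannot be avoided by exploring in some other way. We first describe the obstacles, then state the results and outline the analysis.

### 3.1 Obstacles to a Lower Bound

It is not enough to prove that the optimistic reward is hard to compute. In linear bandits over polytopes, optimism over an ellipsoid is NP-hard, yet a relaxed rule is efficient and loses only a factor $\sqrt d$ in the regret bound [8].

The usual sources of hardness are also absent. The learner can enumerate the arms, and the loss is convex. The parameter set is a plain ball, so it cannot encode a formula. The hard problem must arise from the learner's own observations, and those observations must not reveal its solution.

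### 3.2 Separation

Appendix C.1 defines a family $\mathcal H$ of instances with rewards in $\{0,1\}$. An optimistic learner solves them without knowing anything about the family.

**Theorem 2.** *On every instance in $\mathcal H$, every $\varepsilon$-optimistic learner with $\varepsilon\le1/S$ satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le d\gamma=\mathcal O\big(Kd^2\log(ST)\big).$$

The randomized exponential time hypothesis (rETH) states that, for some $s>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $\mathcal O(2^{s\nu})$. We say that a learner *fails* on an instance if $\mathbb E[\mathrm{Reg}_T]>T/10$.

**Theorem 3.** *Fix any integer $C\ge1$.*

*(i) Unless NP = RP, every polynomial-time learner fails on infinitely many instances in $\mathcal H$ with $T\ge(KdS)^C$.*

*(ii) Under rETH, there is $c=c(C)>0$ such that the same holds for every learner with running time $f(m)|I|^{cm}$, for any function $f$.*

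*(iii) Under rETH, every polynomial-time learner fails on infinitely many instances in $\mathcal H$ with $T\ge\exp((KdS)^{c'})$, where $c'>0$ is an absolute constant.*

**Remark 1** (Matching exponents). With $\varepsilon=1/S$, Algorithm 1 runs in total time $|I|^{\mathcal O(m)}$ on $\mathcal H$ and attains the regret of Theorem 2. The time needed to compete with optimism is therefore $|I|^{\Theta(m)}$ under rETH. Theorem 3 applies even to learners designed specifically for $\mathcal H$.

After a random warm-up, the particular confidence set no longer matters.

**Proposition 1.** *Let $\mathcal C_t'\subseteq\mathcal W$ be compact confidence sets. Suppose that, with probability at least $1-1/T$, each $\mathcal C_t'$ contains $W_*$ and contains only parameters $W$ with*
$$\sum_{s<t}\mathrm{KL}\big(p(\mathbf x_s;W_*)\,\|\,p(\mathbf x_s;W)\big)\le\Gamma .$$
*Consider a learner that plays $\tau=\lceil d(\Gamma+\log T)\rceil$ uniformly random entries of $\mathcal X$ and is then $(1/S)$-optimistic with respect to $\mathcal C'_t$. On every instance in $\mathcal H$, it has $\mathbb E[\mathrm{Reg}_T]\le\tau+2$.*

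**Remark 2** (MNL-UCB+). The confidence set of MNL-UCB+ satisfies this condition with $\Gamma=\mathcal O(S^2Kd\log T)$, by [1, Theorem 1 and Lemma 9]. Indeed, the squared norm bounded in that lemma is a regularization term plus the sum of the symmetrized KL divergences at past arms.

### 3.3 Analysis

We start from a constraint satisfaction problem (CSP) with a unique solution. The instance has a *candidate arm* for each prefix in a given list, together with some *probe arms*.

**Encoding constraints in the softmax.** We define a linear family of parameters, indexed by a vector $\omega$. Unrewarded outcomes with steep logits force $\omega$ into a polyhedral cone. The remaining outcomes evaluate a quadratic form, through the identity
$$(1+e^{z+z'})-(e^z+e^{z'})=(e^z-1)(e^{z'}-1).$$
The odds of a candidate arm can noticeably exceed 3 only if its prefix extends to the solution. Each CSP variable uses a constant number of rewarded outcomes, regardless of the size of its alphabet. This yields the tight exponent. The polygonal encoding of large alphabets is adapted from [12].

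**Making the confidence set follow the family.** At a probe arm, all but two outcomes have negligible probability, so the arm measures one difference of logits. The kernel of all these measurements is the linear family above. Under $W_*$, every probe is essentially a fair coin, whatever the solution is.

The measurements are linearly independent, so an under-explored probe looks excellent under some plausible parameter. An optimistic learner therefore explores all probes first. After that, only the correct candidate remains competitive.

**Using a learner to prune a list.** All arms except the correct candidate can be simulated without knowing the solution. A learner that finds this candidate in $T$ rounds shrinks a list of prefixes to length $T$, and keeps the correct prefix with constant probability. Alternately extending and shrinking the list solves the CSP. This pruning scheme, familiar from the theory of sparse sets [15], lets us keep the arm set explicit.

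## 4 More Discussions and Related Work

**On the Scope of Our Bounds.** Theorem 3 compares learners on a family of instances. It does not separate their worst-case regret over the whole ball $\mathcal W$, where exponential sample requirements can already arise for statistical reasons [18]. The polynomials in our construction are large, and we make no claim about typical instances. Algorithm 1 does not have the constant per-round cost of [1].

**Logistic Bandit.** Faury et al. [3] removed $\kappa$ from the leading regret term in the binary case. Abeille et al. [4] showed that exact optimism can also avoid it in the lower-order term, and gave a convex implementation for finite arm sets. For MLogB, intractable algorithms with sharp bounds appear in [1, 2, 5], and efficient algorithms are developed in [1, 6, 7]. We are not aware of an earlier computational lower bound for this model.

**Hardness of Exploration.** The closest result is that of Brukhim et al. [9]. They build a reward class from 3-SAT formulas for which estimation and maximization are easy and two queries suffice, yet bandit learning is hard unless NP = RP. Their class is purpose-built and has exponentially many actions, and efficiency there means time polylogarithmic in the number of actions. Our separation holds in a standard model, against a standard algorithm, and for learners that can enumerate the arms.

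Simulating feedback until the learner reaches a hidden solution is an idea used in [9] and, for reinforcement learning, in [10]. Golowich et al. [11] separate exploration from regression in reinforcement learning under cryptographic assumptions. Knauer et al. [12] determine the parameterized complexity of norm maximization over polytopes, the offline problem closest to ours.

## 5 Conclusion

Exact optimism in MLogB can be implemented in polynomial time when the number of premium outcomes is bounded. Beyond that regime, it can learn much faster than every efficient algorithm, under standard complexity assumptions. It remains open whether, for bounded $m$, its performance can be matched with constant cost per round.

## A Properties of the Multinomial Logistic Model

In terms of the logits $z_k=\mathbf w_k^\top\mathbf x$, we have
$$\phi=\log\sum_k\rho_ke^{z_k}-\log\sum_k(\rho_{\max}-\rho_k)e^{z_k}.$$
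Each of $\phi$, $\ell_s$ and $f_{v,q}$ is 2-Lipschitz in the logits with respect to $\|\cdot\|_\infty$, and hence 2-Lipschitz in $W$. For $W\in\mathcal W$, all probabilities are at least $e^{-2S}/(K+1)$, so $|\phi|\le2S+\log(K+1)$.

We also need the following standard bound.

**Lemma 1.** *Suppose all arms are supported on the first $d'$ coordinates, and fix $\mathcal Y\subseteq\mathcal X$. With probability at least $1-\delta$, for all $t\le T$ and $W\in\mathcal W$,*
$$\sum_{s<t:\ \mathbf x_s\in\mathcal Y}\big(\ell_s(W_*)-\ell_s(W)\big)\le Kd'\log(1+4ST)+\log(1/\delta)+1 .$$

*Proof.* For fixed $W$, the exponential of the left side is a likelihood ratio, and hence a nonnegative martingale of mean one. Only the first $d'$ columns of $W$ matter. Their ball has a $1/(2T)$-net of size at most $(1+4ST)^{Kd'}$. Apply Ville's inequality and a union bound on the net. Moving to the nearest net point changes the sum by at most 1. ∎

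## B Omitted Proofs for Section 2.3

### B.1 Main Proof

*Proof of Theorem 1.* Let $\bar r=\max_{\mathbf x}\max_{W\in\mathcal C_t}r(\mathbf x;W)$, and let $v^\circ$ be the largest grid point not exceeding $\bar r$. Then $\mathrm{lo}(v^\circ)\ge\mathrm{lo}(\bar r)-\zeta$.

Some pair $(\mathbf x,W)\in\mathcal X\times\mathcal C_t$ has $\psi_{v^\circ}(\mathbf x;W)\ge0$. By Lemma 3, some $q$ enumerated at $v^\circ$ has $f_{v^\circ,q}(\mathbf x;W)\ge-\zeta$. The algorithm therefore stops at a threshold $v\ge v^\circ$.

When it stops, some $W\in\mathcal C_t$ satisfies $\psi_v(\mathbf x_t;W)\ge f_{v,q}(\mathbf x_t;W)\ge-3\zeta$. Lemma 2 gives
$$U_t(\mathbf x_t)\ge\mathrm{lo}(v)-6\zeta\ge\mathrm{lo}(\bar r)-7\zeta=\max_{\mathbf x}U_t(\mathbf x)-\varepsilon .$$

No reward lies in $(v^\circ,\bar r]$, because such a reward would be a grid point. Hence every visited threshold has $\mathcal P_v\subseteq\{k:\rho_k>\bar r\}$. This set contains only nonzero rewards. If $W_*\in\mathcal C_t$, then $\bar r\ge r_*$ and the set has at most $m$ elements. Lemmas 3 and 4 now give the running time. ∎

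### B.2 Useful Lemmas

**Lemma 2.** *If $\psi_v(\mathbf x;W)\ge-\theta$ with $\theta\ge0$, then $\phi(\mathbf x;W)\ge\mathrm{lo}(v)-2\theta$.*

*Proof.* Let $a=\sum_k(\rho_k-v)_+p_k\le\rho_{\max}-v$ and $b=\sum_k(v-\rho_k)_+p_k\le v$. Then $v-r=b-a$ and $a\ge e^{-\theta}b$. Thus $v-r$ is at most both $(1-e^{-\theta})v$ and $(e^\theta-1)(\rho_{\max}-v)$. Equivalently, $r\ge e^{-\theta}v$ and $\rho_{\max}-r\le e^\theta(\rho_{\max}-v)$. ∎

**Lemma 3.** *At threshold $v$, at most $(25/\varepsilon)^{|\mathcal P_v|}$ distributions $q$ are enumerated. For every $(\mathbf x,W)$, all of them satisfy $f_{v,q}\le\psi_v$, and at least one satisfies $f_{v,q}\ge\psi_v-\zeta$.*

*Proof.* Put $m_v=|\mathcal P_v|$. The count is at most $\binom{M+m_v}{m_v}\le(e(2+1/\zeta))^{m_v}\le(25/\varepsilon)^{m_v}$.

We have $\psi_v-f_{v,q}=\mathrm{KL}(q\|q^*)$, where $q^*_k\propto(\rho_k-v)e^{\mathbf w_k^\top\mathbf x}$ on $\mathcal P_v$. Let $q$ be the empirical distribution of $M$ independent draws from $q^*$. Then $\mathbb E\,\mathrm{KL}(q\|q^*)\le\mathbb E\,\chi^2(q\|q^*)=(m_v-1)/M\le\zeta$. ∎

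**Lemma 4.** *The value $\max_{W\in\mathcal C_t}f_{v,q}(\mathbf x;W)$ can be computed to within $\zeta$ in time $\mathrm{poly}(|I|,1/\zeta)$.*

*Proof.* Let $\widehat W$ minimize $\mathcal L_t$ on $\mathcal W$, and put $E(W)=(\mathcal L_t(W)-\mathcal L_t(\widehat W)-\gamma)_+$. Moving $W$ a fraction $E/(E+\gamma)\le E$ of the way to $\widehat W$ places it in $\mathcal C_t$, by convexity. This changes $f_{v,q}$ by at most $4SE$. The required value therefore equals $\max_{\mathcal W}(f_{v,q}-4SE)$.

Compute $\mathcal L_t(\widehat W)$ to within $\zeta/(8S)$, and then this maximum to within $\zeta/2$. Both are convex optimization problems over a ball, with efficiently evaluable $\mathcal O(ST)$-Lipschitz objectives. The ellipsoid method solves such problems to additive accuracy in polynomial time [17]. ∎

## C Omitted Proofs for Section 3

### C.1 The Family $\mathcal H$

An instance is specified by the following data.

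- A CSP with $J$ variables taking values in $[h]$, given by a list of forbidden partial assignments. Exactly one $\mathbf a^*\in[h]^J$ extends none of them.
- A length $j\in[J]$ and a set $\mathcal U\subseteq[h]^j$ that contains the prefix $\mathbf u^*=(a_1^*,\dots,a_j^*)$.
- A horizon $T\ge2$ and an integer $n$. We require $n$ to be at least $J$, $h$, $\log T$, the number of forbidden assignments, and a sufficiently large absolute constant.

Set
$$B=n^{12},\qquad\eta=B^{-8},\qquad\Lambda=4B^2,\qquad D=B^{22},\qquad H=4B^{24},\qquad d=B^4 .$$
We work in rescaled coordinates, in which $\mathcal W$ has radius $B$ and arms have norm at most $2H$. Dividing arms by $2H$ and multiplying parameters by $2H$ preserves all logits and restores Assumption 1, with $S=2HB=8B^{25}$. The radius $\gamma$ is defined with this $S$.

**Linear and Quadratic Forms.** Let $\omega=(\omega_0,\alpha_1,\dots,\alpha_J,\beta_1,\dots,\beta_J)$. Let $\omega^*$ be the point with $\omega_0=1$, $\alpha_i=a_i^*$ and $\beta_i=(a_i^*)^2$. For a partial assignment $\mathbf c$, put
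$$\mathrm{dist}_{\mathbf c}(\omega)=\sum_{i\text{ assigned by }\mathbf c}(\beta_i-2c_i\alpha_i+c_i^2\omega_0).$$
For $\mathbf u\in[h]^j$, let $\mathcal G_{\mathbf u}$ consist of the following linear forms in $\omega$:

- **(G1)** $\alpha_i-\frac12\omega_0$ and $(h+\frac12)\omega_0-\alpha_i$, for $i\in[J]$;
- **(G2)** $\beta_i-2c\alpha_i+\big(c^2-\frac14+\frac1{16J}\big)\omega_0$, for $i\in[J]$ and $c\in\{\frac12,\frac32,\dots,h+\frac12\}$;
- **(G3)** $\mathrm{dist}_{\mathbf c}(\omega)-\frac12\omega_0$, for each forbidden $\mathbf c$;
- **(G4)** $\frac12\omega_0-\mathrm{dist}_{\mathbf u}(\omega)$.

Define the quadratic form $F=\sum_{i=0}^JA_iA_i'$, where
$$A_0=\omega_0,\qquad A_0'=\tfrac1{16}\omega_0-\sum_{i=1}^J\beta_i,\qquad A_i=A_i'=\alpha_i\quad(i\ge1).$$

**Outcomes and Candidate Arms.** The candidate arm of $\mathbf u\in\mathcal U$ is $\mathbf x_{\mathbf u}=(1,\mathbf u,\|\mathbf u\|_2^2)\in\mathbb R^{j+2}$, extended by zeros. We introduce the outcomes through their intended logits at $\mathbf x_{\mathbf u}$.

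- *Reward 1.* There are $3(J+2)$ outcomes with logit $0$. For each $0\le i\le J$, there are three outcomes with logit $\eta(A_i+A_i')$.
- *Reward 0.* Outcome $0$ has logit $0$. For each $0\le i\le J$, there are two outcomes with logits $\eta A_i$ and $\eta A_i'$. For each $g\in\mathcal G_{\mathbf u}$, there is an outcome with logit $-n^3g$.

There are $6J+9$ rewarded outcomes. Only the logit of the (G4) outcome depends on $\mathbf u$, and it is linear in $\mathbf x_{\mathbf u}$. So the logit of outcome $k$ is $\mathbf x_{\mathbf u}^\top\Theta_k\omega$ for a rational matrix $\Theta_k$ independent of $\mathbf u$. Number the outcomes so that $\Theta_0=\Theta_1=0$, $\rho_1=\rho_3=1$ and $\rho_2=0$.

**Probes.** The first coordinates of $\mathbb R^d$ form the *core*. It has basis $\mathbf e_1,\dots,\mathbf e_{j+2}$, which supports the candidate arms, followed by $\mathbf f_1,\dots,\mathbf f_{2J+1}$. Let $W^\circ(\omega)$ be the matrix on the core whose row 1 is zero and whose row $k\ge2$ is $(\Theta_k\omega,\omega)$.

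A probe is a triple $\pi=(k,k',\mathbf v)$ with $\rho_k=1$ and $\rho_{k'}=0$. Its value is $\xi_\pi(W)=(\mathbf w_k-\mathbf w_{k'})^\top\mathbf v$. The set $\Pi$ consists of the following probes:

- **(P1)** $(1,0,\mathbf v)$, for each basis vector $\mathbf v$ of the core;
- **(P2)** for each $i$, the probes $(k,2,\mathbf f_i)$ for rewarded $k\ge3$ and $(3,k,\mathbf f_i)$ for unrewarded $k\ge4$;
- **(P3)** for each $k\ge2$ and $l\in[j+2]$, with $\mathbf v=\mathbf e_l-\sum_i[\Theta_k]_{li}\mathbf f_i$, the probe $(k,0,\mathbf v)$ if $\rho_k=1$ and $(1,k,\mathbf v)$ if $\rho_k=0$.

Every probe has value zero at every $W^\circ(\omega)$.

Each $\pi=(k,k',\mathbf v)$ receives its own *selector* coordinate $\mathbf s_\pi$ and two probe arms
$$\mathbf b_\pi^\pm=H\mathbf s_\pi\pm D\mathbf v .$$
We call $k$ and $k'$ the *visible* outcomes of these arms. The *gap* of $W$ at such an arm $\mathbf b$ is $(\mathbf w_k-\mathbf w_{k'})^\top\mathbf b$.

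Let $d'$ be the number of core and selector coordinates. All arms vanish on the remaining $d-d'$ coordinates. The list $\mathcal X$ contains each candidate arm once and each probe arm $|\mathcal U|$ times. The repetitions matter only for Proposition 1.

**True Parameter.** The core of $W_*$ is $W^\circ(\omega^*)$. For $\pi=(k,k',\mathbf v)$, its entry in row $i$ and column $\mathbf s_\pi$ is
$$\mathbb 1\{i\in\{k,k'\}\}-\mathbb 1\{0\in\{k,k'\}\}.$$
This is consistent with $\mathbf w_0=0$. All other entries are zero.

**Basic Bounds.** We have $K=\mathcal O(n^2)$ and $d'=\mathcal O(n^3)$. The entries of $\Theta_k$ are $\mathcal O(n^6)$, and those of $\Theta_k\omega^*$ are $\mathcal O(n^9)$. Hence, for large $n$,
$$K+1,\quad d',\quad\|\mathbf x_{\mathbf u}\|_1,\quad\|\mathbf v\|_1,\quad\|W_*\|_{\mathrm F}+1,\quad192(3J+4)\quad\text{are all at most }B. \tag{2}$$

For $W\in\mathcal W$, the core contributes at most $DB^2=H/4$ in absolute value to any logit at a probe arm. Consequently, if $W\in\mathcal W$ has the selector entries of $W_*$, possibly with visible entries increased, then
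$$\text{at each probe arm, both visible logits exceed all other logits by at least }H/2. \tag{3}$$

Put $\mu=Be^{-H/2}$, so that $\mu\le10^{-3}T^{-2}$. All gaps of $W_*$ are zero. Under $W_*$, each probe arm is therefore within total variation distance $\mu$ of a fair coin on its visible outcomes.

Together with Lemma 6, this shows that $\mathbf x_{\mathbf u^*}$ is optimal, that $r_*>3/4$, and that every other arm is at least $1/5$ suboptimal. In particular, $m=6J+9$.

### C.2 Proof of Theorem 2

#### C.2.1 Main Proof

Let $N_t(\mathbf b)$ be the number of pulls of the probe arm $\mathbf b$ before round $t$, counting all its copies. Put $N_0=\gamma/(2\Lambda)$, so that $N_0\ge B^2\log(1+4ST)/8$. We regard the outcomes of each arm as an i.i.d. sequence drawn in advance. Each of the following events has probability at least $1-1/T$.

- **(E1)** The sum in Lemma 1 is at most $\gamma/4$ for all $t$ and $W$, both for $\mathcal Y=\mathcal X$ and for $\mathcal Y=\mathcal X\setminus\{\mathbf b\}$ with $\mathbf b$ any probe arm. This follows by taking $\delta=1/(3BT)$, since $d'\le B$ and $d=B^4$.
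- **(E2)** Probe arms return only visible outcomes. This fails with probability at most $T\mu$.
- **(E3)** For every probe arm and every integer $N\in[N_0,T]$, the unrewarded visible outcome has frequency in $[0.45,0.55]$ among the first $N$ draws. By Hoeffding's inequality with deviation $0.04$, this fails with probability at most $4BTe^{-0.0032N_0}$.

Assume that all three hold. By (E1), $W_*\in\mathcal C_t$ in every round. Lemma 6(a) and $\varepsilon\le B^{-17}$ then give
$$U_t(\mathbf x_t)\ge\log3+5B^{-17}. \tag{4}$$

**Step 1: no candidate is played until every probe arm has been pulled at least $N_0$ times.** Suppose only probe arms were played before round $t$, and $N_t(\mathbf b)<N_0$ for $\mathbf b=\mathbf b_\pi^\sigma$, where $\sigma\in\{+,-\}$ and $\pi=(k,k',\mathbf v)$. We change $W_*$ in two ways to obtain $W'$.

- Using Lemma 7, change the core so that $\xi_\pi=\sigma\Lambda/(2D)$, while all other probe values and the $\mathbf f$-part of row 2 stay fixed.
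- Increase the entry in row $k$ and column $\mathbf s_\pi$ by $\Lambda/(2H)$. This is allowed because $\rho_k=1$ implies $k\ne0$.

The core has at most $B^2$ entries, so $\|W'-W_*\|_{\mathrm F}\le6B^4/D+\Lambda/(2H)\le1$. Thus $W'\in\mathcal W$, and (3) applies to it. Its gap is $\Lambda$ at $\mathbf b$ and zero at every other probe arm.

By (E2) and (3), each past loss of $W_*$ is at least $\log2$. Each past loss of $W'$ is at most $\log2+\mu$, plus $\Lambda$ if the arm was $\mathbf b$. With (E1), we obtain
$$\mathcal L_t(W')-\min_{\mathcal W}\mathcal L_t\le\gamma/4+\Lambda N_0+T\mu\le\gamma .$$
Hence $W'\in\mathcal C_t$ and $U_t(\mathbf b)\ge\Lambda-\log(1+\mu)\ge4B^2-1$.

At a candidate arm, all logits of any $W\in\mathcal W$ lie in $[-B^2,B^2]$. So $U_t(\mathbf x_{\mathbf u})\le2B^2+\log B<U_t(\mathbf b)-\varepsilon$, and no candidate is played in round $t$.

**Step 2: no incorrect candidate is ever played.** Every $W\in\mathcal C_t$ satisfies $\mathcal L_t(W)\le\mathcal L_t(W_*)+\gamma$. Fix a probe arm $\mathbf b$. We apply (E1) to the rounds away from $\mathbf b$, and use $\ell_s(W_*)\le\log2+\mu\le0.7$ in the rounds at $\mathbf b$. This gives
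$$\sum_{s<t:\ \mathbf x_s=\mathbf b}\ell_s(W)\le0.7\,N_t(\mathbf b)+1.25\,\gamma. \tag{5}$$

Suppose a candidate is played in round $t$. By Step 1, $N_t(\mathbf b)\ge N_0$ for every probe arm $\mathbf b$. By (E2) and (E3), each visible outcome of $\mathbf b$ has occurred at least $0.45N_t(\mathbf b)$ times. The one with the smaller logit under $W$ has loss at least the absolute gap. Thus (5) gives
$$0.45\,|\text{gap}|\le0.7+2.5\Lambda,$$
so all gaps of every $W\in\mathcal C_t$ are at most $6\Lambda$ in absolute value. By Lemma 8 and (4), the candidate played is $\mathbf x_{\mathbf u^*}$.

**Step 3: each probe arm is played at most $16\gamma+1$ times.** Suppose $\mathbf x_t=\mathbf b$ and $N_t(\mathbf b)\ge N_0$. By (4), some $W\in\mathcal C_t$ gives the unrewarded visible outcome of $\mathbf b$ a probability $p\le1/4$. Its observed frequency is $\hat p\ge0.45$. The average loss of $W$ at $\mathbf b$ is therefore at least
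$$\hat p\log\frac1p+(1-\hat p)\log\frac1{1-p}\ \ge\ \hat p\log4+(1-\hat p)\log\frac43\ \ge\ 0.78 .$$
Comparing with (5) yields $N_t(\mathbf b)\le16\gamma$.

There are at most $2B$ distinct probe arms, and each round has regret at most 1. Hence $\mathbb E[\mathrm{Reg}_T]\le2B(16\gamma+1)+3\le d\gamma$. ∎

#### C.2.2 Useful Lemmas

**Lemma 5.** *(a) At $\omega^*$, we have $F=1/16$, the forms (G1)–(G3) are at least $1/(16J)$, and (G4) equals $\frac12-\|\mathbf u-\mathbf u^*\|_2^2$.*

*(b) If $F(\omega)>0$ and $g(\omega)\ge0$ for all $g\in\mathcal G_{\mathbf u}$, then $\mathbf u=\mathbf u^*$.*

*Proof.* Part (a) follows by substitution, since $\beta_i-2c\alpha_i+c^2\omega_0=(a_i^*-c)^2$ at $\omega^*$.

For (b), the forms (G1) give $\omega_0\ge0$. If $\omega_0=0$, they give $\alpha=0$ and hence $F=0$. By homogeneity we may therefore assume $\omega_0=1$. Let $a_i\in[h]$ be nearest to $\alpha_i$, and put
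$$\chi_i=|\alpha_i-a_i|\le\tfrac12,\qquad\theta_i=\beta_i-\alpha_i^2+\tfrac1{16J}.$$
Apply (G2) with a half-integer $c$ at distance $\frac12-\chi_i$ from $\alpha_i$. It gives
$$\theta_i\ge\chi_i-\chi_i^2\ge\chi_i/2\ge\chi_i^2 .$$
Since $F=\frac18-\sum_i\theta_i>0$, we have $\sum_i\theta_i<\frac18$ and $\chi_i<\frac14$. Moreover,
$$\mathrm{dist}_{\mathbf c}(\omega)=\sum_{i\text{ assigned by }\mathbf c}\Big(\theta_i-\tfrac1{16J}+(\alpha_i-c_i)^2\Big).$$

If $\mathbf a$ extended a forbidden $\mathbf c$, this sum would be at most $2\sum_i\theta_i<\frac14$, contradicting (G3). Hence $\mathbf a=\mathbf a^*$. If $u_i\ne a_i$ for some $i\le j$, then $\mathrm{dist}_{\mathbf u}(\omega)>(\frac34)^2-\frac1{16}=\frac12$, contradicting (G4). ∎

**Lemma 6.** *Let $\phi_{\mathbf u}(\omega)$ be the log-odds at $\mathbf x_{\mathbf u}$ under the core $W^\circ(\omega)$.*

*(a) $\phi_{\mathbf u^*}(\omega^*)\ge\log3+6B^{-17}$.*

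*(b) If $\mathbf u\ne\mathbf u^*$ and $\|\omega\|_\infty\le B$, then $\phi_{\mathbf u}(\omega)\le\log3+3B^{-17}$.*

*(c) If $\mathbf u\ne\mathbf u^*$, then under $W_*$ the arm $\mathbf x_{\mathbf u}$ returns the (G4) outcome with probability at least $1-Be^{1-n^3/2}$.*

*Proof.* We have $\phi_{\mathbf u}=\log3+\log\frac P{Q+Z}$, where
$$P=1+\sum_{i=0}^J\big(1+e^{\eta(A_i+A_i')}\big),\qquad Q=1+\sum_{i=0}^J\big(e^{\eta A_i}+e^{\eta A_i'}\big),\qquad Z=\sum_{g\in\mathcal G_{\mathbf u}}e^{-n^3g}.$$
For $\|\omega\|_\infty\le B$, all $|\eta A_i|$ and $|\eta A_i'|$ are at most $B^{-6}$. We also have $|(e^z-1)(e^{z'}-1)-zz'|\le3\theta^3$ whenever $|z|,|z'|\le\theta\le1$. Since $P-Q=\sum_i(e^{\eta A_i}-1)(e^{\eta A_i'}-1)$, it follows that
$$|P-Q-B^{-16}F|\le3B^{-17},\qquad|P-Q|\le1,\qquad P\le3J+4 .$$

(a) By Lemma 5(a), $Z\le Be^{-n^2/16}\le B^{-17}$. Hence $P-Q-Z\ge B^{-16}/16-4B^{-17}\ge B^{-16}/32$. By (2),
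$$\log\frac P{Q+Z}\ge\frac{P-Q-Z}{P}\ge6B^{-17}.$$

(b) If some $g(\omega)$ is negative, then $Z>1\ge P-Q$ and $\phi_{\mathbf u}<\log3$. Otherwise $F\le0$ by Lemma 5(b), and
$$\log\frac P{Q+Z}\le\frac{P-Q}Q\le3B^{-17}.$$

(c) By Lemma 5(a), the (G4) outcome has logit at least $n^3/2$, while all other logits are at most 1. ∎

**Lemma 7.** *Map a core matrix to the pair consisting of the $\mathbf f$-part of its row 2 and its vector of probe values. This map is a linear bijection. The preimage of $(\omega,\xi)$ differs from $W^\circ(\omega)$ by at most $3B\|\xi\|_\infty$ in each entry.*

*Proof.* Given the $\mathbf f$-part of row 2, each probe determines exactly one new entry, in the following order:

1. (P1) determines row 1.
2. (P2) determines the $\mathbf f$-parts of the rewarded rows $k\ge3$.
3. (P2) determines the $\mathbf f$-parts of the unrewarded rows $k\ge4$.
4. (P3) determines the $\mathbf e$-parts of all rows $k\ge2$.

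This proves bijectivity. Since $W^\circ(\omega)$ maps to $(\omega,0)$, it remains to bound the preimage of $(0,\xi)$ when $\|\xi\|_\infty\le1$. The entries found in the first three stages are at most 1, 1 and 2 in absolute value. Those in the last stage are at most $2+3\sum_i|[\Theta_k]_{li}|\le3B$, by (2). ∎

**Lemma 8.** *If all gaps of $W\in\mathcal W$ are at most $6\Lambda$ in absolute value, then $\phi(\mathbf x_{\mathbf u};W)\le\log3+4B^{-17}$ for every $\mathbf u\ne\mathbf u^*$.*

*Proof.* The gaps at $\mathbf b_\pi^+$ and $\mathbf b_\pi^-$ differ by $2D\xi_\pi(W)$. Hence $\|\xi(W)\|_\infty\le6\Lambda/D=24B^{-20}$.

Let $\omega$ be the $\mathbf f$-part of row 2 of $W$, so that $\|\omega\|_\infty\le B$. By Lemma 7 and (2), the logits of $W$ and $W^\circ(\omega)$ at $\mathbf x_{\mathbf u}$ differ by at most $72B^{-18}$. Their log-odds therefore differ by at most $144B^{-18}\le B^{-17}$. Now apply Lemma 6(b). ∎

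### C.3 Proof of Theorem 3

Unique 3-SAT is the problem of deciding satisfiability of a 3-CNF formula that is promised to have at most one solution. We use two known facts.

- If Unique 3-SAT has a randomized polynomial-time algorithm, then NP = RP [13].
- Under rETH, there is $s>0$ such that Unique 3-SAT on $\nu$ variables has no randomized $\mathcal O(2^{s\nu})$-time algorithm [14].

**Simulation.** The input $I$ can be computed from the CSP and $(j,\mathcal U,n,T)$, without knowing $\mathbf a^*$. Consider a simulator that answers each probe arm with a fair coin on its visible outcomes, and each candidate arm with the (G4) outcome. By (3) and Lemma 6(c), at every arm except $\mathbf x_{\mathbf u^*}$, the simulated and true distributions are within total variation distance
$$\max\{\mu,\ Be^{1-n^3/2}\}\le\frac1{6T}.$$

Suppose a learner does not fail on the instance. A run that never plays $\mathbf x_{\mathbf u^*}$ has regret at least $T/5$. So the learner plays $\mathbf x_{\mathbf u^*}$ with probability at least $1/2$. Couple the true and simulated runs up to the first time this arm is selected. It follows that the learner selects it in the simulation with probability at least $1/3$.

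**Pruning.** Start with the list $\mathcal V_0$ containing the empty prefix. For $j=1,\dots,J$, do the following.

1. Form the input with $\mathcal U=\mathcal V_{j-1}\times[h]$.
2. Run the learner against the simulator $\lceil3\log(4J)\rceil$ times independently, stopping each run at its time bound.
3. Let $\mathcal V_j$ be the set of prefixes whose candidate arms were played. Reject if it is empty.

Finally, accept if $\mathcal V_J$ contains a solution of the CSP.

An unsatisfiable CSP is always rejected. Now suppose the solution is unique and the learner does not fail on the instances of $\mathcal H$ that arise. If $\mathcal V_{j-1}$ contains the correct prefix, then $\mathcal V_j$ loses it with probability at most $(2/3)^{3\log(4J)}\le1/(4J)$. So the procedure accepts with probability at least $3/4$.

In all cases $|\mathcal V_j|\le\lceil3\log(4J)\rceil T$. Every input therefore has size $|I|\le(nT)^{\mathcal O(1)}$.

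**From Formulas to CSPs.** Take a Unique 3-SAT formula with $\nu$ variables and no repeated clauses, and let $J\le\nu$. Split the variables into $J$ blocks of $\lceil\nu/J\rceil$ bits, adding dummy variables that are forced to be false. Each block is a CSP variable with $h=2^{\lceil\nu/J\rceil}$ values.

A clause forbids at most $h^3$ assignments to the blocks it meets, and the number of solutions is preserved. There are $\mathcal O(\nu^3)$ clauses, so for large $\nu$ we may take $n=h^3\nu^4$. Note that $KdS\le8B^{30}\le n^{361}$.

In each case below, suppose the learner fails on only finitely many instances of the stated kind. For large $\nu$, none of these exceptions arises in the reduction, and the chosen horizon satisfies $\log T\le n$.

*(i)* Take $J=\nu$ and $T=n^{361C}$. Then $h=2$ and the whole procedure runs in time $\mathrm{poly}(\nu)$. Hence NP = RP.

*(ii)* Take $J$ constant and $T=n^{361C}$. Then $m=6J+9\le15J$ and $|I|\le2^{\mathcal O(C\nu/J)}\mathrm{poly}(\nu)$. The total time is
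$$2^{\mathcal O(C(c+1/J)\nu)}\,\mathrm{poly}(\nu),$$
where the constant in the exponent is absolute. For small enough $c=c(C)$ and large enough $J$, this is $\mathcal O(2^{s\nu})$, contradicting rETH.

*(iii)* Take $J=\nu$ and $T=2^{\lceil\sqrt\nu\rceil}$. Since $KdS\le(8\nu^4)^{361}$, we have $T\ge\exp((KdS)^{c'})$ for an absolute $c'>0$ and all large $\nu$. The procedure runs in time $2^{\mathcal O(\sqrt\nu)}$, contradicting rETH. ∎

### C.4 Proof of Proposition 1

We may assume $\tau<T$. A uniformly random entry of $\mathcal X$ equals a given probe arm with probability $1/(2|\Pi|+1)\ge1/(3B)$. By the Chernoff bound, every probe arm is pulled at least $\tau/(6B)\ge200\Gamma$ times during the warm-up, except with probability $2Be^{-\tau/(24B)}\le1/T$.

Assume this event and the event in the statement. For $t>\tau$ and $W\in\mathcal C'_t$, the KL divergence at each probe arm is at most $1/200$. By Pinsker's inequality, both visible outcomes then have probability in $[0.44,0.56]$ under $W$.

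Thus each probe arm has optimistic reward at most $0.56$, and all gaps of $W$ are at most 1 in absolute value. By Lemma 8, each incorrect candidate has optimistic log-odds at most $\log3+4B^{-17}$. Since $W_*\in\mathcal C_t'$, inequality (4) holds for these sets as well. Hence only $\mathbf x_{\mathbf u^*}$ is played after the warm-up. The two exceptional events add at most 2 to the expected regret. ∎
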